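\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ph}{\varphi}

\begin{document}

\title{The largest denominator of a vertex of the 3-SAT relaxation polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nikolaev constructed vertices with denominator $n+1$ in the 3-SAT relaxation polytope $SATP_{LP}(n,n)$. We determine how far this can be improved. Let $D(m,n)$ be the largest least common denominator of the coordinates of a vertex of $SATP_{LP}(m,n)$, and let $\ph$ be the golden ratio. We prove that $D(m,n)\le 12\ph^{m-5}$ for all $m$ and $n$. For $n\ge m$ this bound is asymptotically attained. If in addition $m\ge12$ and $m\equiv0,4\pmod 6$, then $D(m,n)$ is exactly twelve times the Lucas number $L_{m-5}$. A prescribed denominator $N$ first appears in $SATP_{LP}(n,n)$ at $n=(1+o(1))\log_\ph N$. Finally, $D(m,n)$ equals $2^{m-n}\ph^{2n-m}$ up to a subexponential factor for $n<m\le2n$, and has order $2^n$ for $m\ge2n$.
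\end{abstract}

\maketitle

\section{3-SAT relaxation polytope and its denominators}

The polytope $SATP_{LP}(m,n)$ \cite{BU,Nik} consists of the nonnegative arrays $x^{k,l}_{i,j}$, where $i\le m$, $j\le n$, $k\le3$, $l\le2$, that satisfy
\begin{equation}\label{def}
\sum_k x^{k,1}_{i,j}=p_i,\qquad \sum_k x^{k,2}_{i,j}=1-p_i,\qquad x^{k,1}_{i,j}+x^{k,2}_{i,j}=q_{j,k}
\end{equation}
for some \emph{marginals} $p_i$ and $q_{j,k}$. Thus a point is an $m\times n$ matrix of $3\times2$ blocks. In the language of Bell inequalities, this is the no-signalling polytope for $m$ measurements with two outcomes and $n$ measurements with three.

The \emph{denominator} of a rational vector is the least positive integer that makes it integral. Let $D(m,n)$ be the largest denominator of a vertex. We write $\ph=(1+\sqrt5)/2$, and $F_k$, $L_k$ for the Fibonacci and Lucas numbers.

With $2\times2$ blocks all vertices are half-integral \cite{Pad,JM}. Uryvaev \cite{Ury} showed that the denominators of $SATP_{LP}(m,n)$ are unbounded. Its fractional vertices were studied further in \cite{Nik10}, and small cases were enumerated in \cite{ENS}. Our starting point is the following result.

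\begin{Theorem}[see \cite{Nik}]
For every $n\ge4$ the polytope $SATP_{LP}(n,n)$ has a vertex with denominator $n+1$.
\end{Theorem}

Exponential growth in itself is to be expected. It follows for the local marginal polytope with three labels from the universality theorem of Pr\r{u}\v{s}a and Werner \cite{PW}. Del Pia and Xu \cite{DX} obtain it from a doubling cycle for relaxations of multilinear polytopes. We find the true rate, the leading constant, and for infinitely many $m$ the exact value.

\begin{Theorem}\label{main}
For all $m$ and $n$ we have $D(m,n)\le12\ph^{m-5}$. If $n\ge m$, then
$$D(m,n)=\bigl(1-O(\ph^{-2m/3})\bigr)\,12\ph^{m-5}.$$
If $n\ge m\ge12$ and $m\equiv0,4\pmod6$, then $D(m,n)=12L_{m-5}$.
\end{Theorem}

For example, $D(12,12)=348$. The same rate holds for every individual denominator.

\begin{Theorem}\label{every}
Let $n(N)$ be the least $n$ for which $SATP_{LP}(n,n)$ has a vertex with denominator $N$. As $N\to\infty$,
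$$\log_\ph N-1<n(N)\le\log_\ph N+O(\log N/\log\log N).$$
\end{Theorem}

When $m>n$, the base moves from $\ph$ to $2$.

\begin{Theorem}\label{tall}
Let $n\ge3$. If $n<m\le2n$, then
$$\tfrac12\,2^{m-n}\ph^{2n-m}\le D(m,n)\le2^{m-n}\ph^{2n-m}e^{O(n/\log n)}.$$
If $m\ge2n$, then $2^n<D(m,n)<2^{n+2}$.
\end{Theorem}

The main difficulty is the upper bound in Theorem \ref{main}. A vertex is determined by an $m\times m$ matrix with at most three entries $\pm1$ per row. Hadamard's inequality bounds its determinant by $3^{m/2}$, and direct sums of $4\times4$ weighing matrices attain this. So we must separate the denominator from the determinant.

Related extremal problems concern the magnitude of solutions of sparse systems \cite{FFP}, determinants of sparse zero-one matrices \cite{Sch}, and a Fibonacci bound for perfect matchings in cubic graphs \cite{HK}. As in \cite{Sch}, we improve on Hadamard's inequality by using overlaps between rows.

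\section{Vertices and sparse systems}

A matrix is \emph{sparse} if its entries are $0,\pm1$ and each row has at most three nonzero entries. A row is \emph{full} if it has three, and \emph{short} otherwise. We call the columns \emph{variables} and write rows as linear forms.

\begin{Lemma}\label{tosystem}
Let $x$ be a vertex of $SATP_{LP}(m,n)$ with denominator $N$.
\begin{enumerate}
\item[(a)] The vector $p$ has denominator $N$, and $Ap\in\Z^m$ for some nonsingular sparse matrix $A$ with at most $n$ full rows.
\item[(b)] Either $N\le2$, or there are a nonsingular integer matrix $M$ of order at most $n$, with absolute row sums at most $3$, and a vector $\xi$ of denominator at least $N/2$ such that $M\xi$ is integral.
\end{enumerate}
\end{Lemma}

\begin{proof}
View the support of a block as a subgraph of $K_{3,2}$. It is a forest, since otherwise we could perturb $x$ along a cycle. On a forest, a real array with given marginals exists exactly when the two sides of each component have equal total marginal. The array is then unique, and its entries are integer combinations of the marginals.

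A vertex is the only solution of (\ref{def}) with its zeros. Hence $(p,q)$ has denominator $N$ and is the only solution of these balance equations together with
\begin{equation}\label{sum}
q_{j,1}+q_{j,2}+q_{j,3}=1\qquad(j\le n).
\end{equation}
Given (\ref{sum}), the balance equations reduce to equations $q_{j,k}=0$, $p_i=0$, $p_i=1$, and \emph{links} $q_{j,k}=p_i$ or $q_{j,k}=1-p_i$, with at most one link per block. Indeed, if the two columns of a block lie in different components, one of these components contains at most one row, and the equation of the other is redundant.

(a) For each $j$, at least two of the $q_{j,k}$ are set to zero or linked, since otherwise the solution is not unique. So $q$ is an integer affine function of $p$. Eliminating $q$ leaves equations in at most two of the $p_i$, and for each $j$ at most one equation in three. The coefficients are $\pm1$, because different links with the same $j$ involve different $i$. Choose $m$ independent equations.

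(b) In each component of the graph of links, all marginals equal $t$ or $1-t$ for one parameter $t$. The balance equations either leave $t$ free or force $t\in\{0,\frac12,1\}$. The free parameters are determined by (\ref{sum}). Take a square nonsingular subsystem, and let $\xi$ be twice its solution.
\end{proof}

\begin{Lemma}\label{tovertex}
Consider $k$ linearly independent forms in $k$ variables, each a sum of two or three signed variables, with repetitions allowed. Suppose that each variable $v$ occurs at most $m_v$ times in every form, and exactly once in some form. If all the forms are integral at $\xi\in(0,1)^k$, then for $n\ge k$ and $m\ge\sum m_v$ the polytope $SATP_{LP}(m,n)$ has a vertex with the same denominator as $\xi$.
\end{Lemma}

\begin{proof}
Replace each term $+v$ by $\xi_v$ and each term $-v$ by $1-\xi_v$. After negating some forms, the resulting numbers sum to $1$ in every form. Use them as the marginals of one column of blocks, adding a zero if there are only two. Give the variable $v$ its own $m_v$ rows of blocks, with $p_i=\xi_v$.

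In each form, link different occurrences of $v$ to different rows of $v$. In one form where $v$ occurs once, link that occurrence to all rows of $v$. To realize a link $q_{j,h}=p_i$, put $p_i$ in position $(h,1)$ of the block, and $q_{j,h'}$ in position $(h',2)$ for $h'\ne h$. For $q_{j,h}=1-p_i$, exchange the two columns. Give unused rows and columns of blocks integral marginals. Fill each remaining block with a vertex of its transportation polytope.

The zeros of this point force all the links. Then (\ref{sum}) determines $\xi$, and the forest supports determine the blocks. So the point is a vertex, with the denominator of $\xi$.
\end{proof}

A nonsingular matrix can be permuted to block triangular form with fully indecomposable diagonal blocks \cite{BR}. We call these its \emph{pieces}. In a piece of order $k$ and for $0<j<k$, any $j$ rows cover more than $j$ variables, and any $j$ variables occur in more than $j$ rows.

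Let $e(B)$ be the least positive integer with $e(B)B^{-1}$ integral. It divides $\det B$. If $A\xi$ is integral, solving piece by piece shows that
\begin{equation}\label{pieces}
\text{the denominator of $\xi$ divides }\prod\nolimits_B e(B).
\end{equation}
Pieces on whose variables $\xi$ is integral may be omitted here. A piece is \emph{closed} if its rows have no entries outside it. The closed pieces can be solved simultaneously, so their product in (\ref{pieces}) may be replaced by their least common multiple.

\section{Vertices with large denominators}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
We use two kinds of systems. The first is
\begin{equation}\label{twelve}
w+a-b,\quad w+b-c,\quad w+c-a,\quad a+b+y,\quad b+c-y.
\end{equation}
Its determinant is $\pm12$, and it is integral at $(w,a,b,c,y)=\frac1{12}(4,5,9,1,10)$. Its rows span a chain lattice of the kind classified by Lisca \cite{Lis}.

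The second, for $k\ge5$ coprime to $6$, is the familiar Fibonacci circulant $v_i+v_{i+1}-v_{i+2}$, with indices modulo $k$. Its cokernel is $\Z[\ph]/(\ph^k-1)$, of order $L_k$. This group is cyclic unless a rational prime $\ell$ divides $\ph^k-1$. In that case taking norms gives $-1\equiv1\pmod\ell$, so $\ell=2$. This is impossible, as $\ph^k=F_k\ph+F_{k-1}$ with $F_k$ odd. So the ring is $\Z/L_k$, and the images of the units $\ph^i$, divided by $L_k$, give a solution in $(0,1)^k$.

For $k$ coprime to $6$, the number $L_k$ is coprime to $6$. For coprime $k$ and $k'$, the numbers $L_k$ and $L_{k'}$ are coprime, since $\gcd(F_{2k},F_{2k'})=1$. Suppose that $m-5$ is a sum of pairwise coprime integers $k_i\ge5$, each coprime to $6$. Lemma \ref{tovertex}, applied to the disjoint union of the systems, gives the denominator $12\prod L_{k_i}$, where $L_{k_i}=\ph^{k_i}-\ph^{-k_i}$.

If $m\ge12$ and $m\equiv0,4\pmod 6$, one part suffices, and $12L_{m-5}=\lfloor12\ph^{m-5}\rfloor$. The other large $m$ are covered as follows.
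\begin{itemize}
\item If $m-5=2h$, take $h\pm t$, where $t$ divides $6$ and each of $2,3$ divides exactly one of $h,t$.
\item If $m-5=3h$ with $h$ odd, take $h-6,h,h+6$ when $3\nmid h$, and $h-8,h-2,h+10$ when $3\mid h$.
\end{itemize}
The differences of the parts have no prime factors other than $2$ and $3$, so the parts are pairwise coprime. Each is at least $m/3-O(1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{every}]
Consider a sequence of integers in $(0,N)$ that starts with $1,1$, in which each later term is a sum or difference of two earlier terms with different indices, and in which two terms add up to $N$. These relations, including the equality of the first two terms, form a square nonsingular system. It is integral at the sequence divided by $N$. By Lemma \ref{tovertex}, $n(N)$ is at most the length of the sequence.

We use Brauer's window method \cite{Bra} with Fibonacci steps (compare \cite{Mel}). Let $L=\lfloor\log_\ph N\rfloor$ and $w=\lfloor\frac12\log_\ph L\rfloor$. Let $a_i$ be the integer nearest to $N\ph^{-i}$, so that $a_1+a_2=N$. First list all positive integers up to $\ph^{w+1}$, and then $a_L,a_{L-1}\le3$.

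From the pair $(a_{i+1},a_i)$ make $t\le w$ steps of the Fibonacci recurrence. The numbers $N\ph^{-i}$ satisfy this recurrence exactly, so the result differs from $(a_{i-t+1},a_{i-t})$ by at most $\ph^{w+1}$ in each entry. Two more terms, using the initial list, correct the errors. We reach $(a_2,a_1)$ with $L+O(L/w+\sqrt L)$ terms. For large $N$ they all lie in $(0,N)$.
\end{proof}

\section{Clean matrices}

A sparse matrix is \emph{clean} if any two rows share at most two variables, rows that share two variables are orthogonal, and no three full rows lie within four variables. Submatrices of a clean matrix are clean. For a set $S$ of independent rows put
$$\rho(S)=\ph^{-2|S|}\det\bigl(\langle r,s\rangle\bigr)_{r,s\in S}.$$
For a square matrix of order $k$ this is $\ph^{-2k}(\det B)^2$. We use the constants
$$\gamma=\frac{\ph^2}{\sqrt5}\approx1.1708,\quad \theta=\frac2{\ph^2}\approx0.7639,\quad \eta=\frac5{\ph^4}\approx0.7295,\quad \beta=\frac{16\gamma\theta}{\ph^8}\approx0.3046.$$
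Note that $\gamma\theta=2/\sqrt5<1$, and that $\beta\eta<4\ph^{-6}$ because $8\sqrt5<\ph^6$.

\begin{Proposition}\label{clean}
Let $B$ be a clean, nonsingular, fully indecomposable matrix of order $k$.
\begin{enumerate}
\item[(i)] If all rows are full, then $e(B)\le\ph^k$.
\item[(ii)] If there are $s\ge1$ short rows, then $\rho(B)\le\min\{\theta^s,\eta\}$.
\item[(iii)] Suppose that $a-b$ and $b-c$ are rows, and no row has support $\{a,b,c\}$. Exclude the case where $k=4$, the other two rows are full and $|\det B|=4$. Then $\rho(B)\le\beta$. If there is a third short row, then $\rho(B)\le4\ph^{-6}$.
\end{enumerate}
\end{Proposition}

For $k=1$ we have $\rho(B)=\ph^{-2}$, and the claim holds. For the rest of this section let $k\ge2$, so every row has two or three entries. If all rows are full, cleanness forces $k\ge5$.

Two rows are \emph{adjacent} if they share exactly one variable, that is, if they are not orthogonal. Let $\Gamma$ be the graph of adjacency, and call its components \emph{colours}. A set of rows is \emph{plain} if they are all full and induce a path in $\Gamma$.

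We always list a colour so that each initial segment is connected in $\Gamma$. Let $h(r)$ be the squared distance from $r$ to the span of the earlier rows, and call $h(r)/\ph^2$ the \emph{cost} of $r$. Different colours are orthogonal, and $\rho(B)$ is the product of all costs.

\begin{Lemma}\label{gram}
In each colour, the longest plain initial segment has total cost at most $\gamma$, and each later row has cost at most $1$. Moreover, $h(r)\le\|r\|^2-\frac13$ if $r$ has an earlier neighbour, $h(r)\le\frac52$ if it has two, $h(r)\le\frac73$ if it has two nonadjacent ones, and $h(r)\le\frac{12}5$ if it has three.
\end{Lemma}

\begin{proof}
Let $y$ be a sum of $j$ earlier neighbours, signed so that $\langle r,y\rangle=j$. Then $h(r)\le\|r\|^2-j^2/\|y\|^2$. We have $\|y\|^2\le j(j+2)$, and $\|y\|^2\le6$ for two nonadjacent rows. This gives the last four bounds.

A plain set of $j$ rows has Gram determinant $F_{2j+2}<\gamma\ph^{2j}$. It remains to show that, in a connected set $U$ that is not plain, every row $r$ has squared distance at most $\ph^2$ from the span of the others. We use induction on $|U|$.

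The claim holds if $r$ is short or has two neighbours in $U$. Otherwise $r$ is full and has one neighbour $u$. Its squared distance is then $3-1/h'$, where $h'$ is the squared distance of $u$ within $U\setminus\{r\}$. If $U\setminus\{r\}$ is not plain, then $h'\le\ph^2$ by induction. If it is plain, then $u$ is an inner vertex of that path, so $h'\le\frac52$. Finally, $3-\ph^{-2}=\ph^2$.
\end{proof}

Two rows \emph{cross} if they share exactly two variables. Let $X$ be the graph of crossings, and call its components \emph{classes}. A \emph{fork} is a row that crosses three rows. We call $B$ a \emph{band} if its rows have supports $\{i,i+1,i+2\}$ modulo $k$. Let $\nu$ be the number of classes that meet more than one colour.

\begin{Lemma}\label{classes}
\begin{enumerate}
\item[(a)] No pair of variables lies in three rows, and rows that cross the same row are adjacent. A class meets at most two colours. If it meets two, its crossing rows have different colours. There are at most $\nu+1$ colours.
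\item[(b)] The three rows that cross a fork form a triangle in $\Gamma$. The one listed last satisfies $h(r)\le\|r\|^2-1$.
\item[(c)] A two-coloured class without a fork is all of $B$. In that case $B$ is a band or has exactly two short rows.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The plane contains no three orthogonal nonzero vectors, which gives the first claim. So a short row crosses at most one row, and a full row crosses at most three, along different pairs. Two rows crossing $r$ share exactly one variable of $r$. If they shared another variable, we would have three full rows within four variables. Hence they are adjacent, and colours repeat with period two along any walk in $X$. Since $B$ is indecomposable, $\Gamma\cup X$ is connected, which gives the last claim.

(b) After changing signs, the fork is $a+b+c$, and the three rows $s_1,s_2,s_3$ contain $a-b$, $b-c$, $c-a$. Their inner products are all $-1$. So $\|s_3+\frac12(s_1+s_2)\|^2\le\|s_3\|^2-1$, and symmetrically.

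(c) The class is a path or a cycle $r_1,\dots,r_\ell$. Call a variable \emph{inner} if it lies in two consecutive rows $r_i,r_{i+1}$. Any further row containing it must cross one of these two, since it cannot be adjacent to both colours. So that row is $r_{i-1}$ or $r_{i+2}$. These two have different colours, so they can both contain the variable only if they cross, that is, if the class is a $4$-cycle.

In a cycle all rows are full and all variables are inner. So the class is all of $B$, and $\ell=k\ge5$. Each variable lies in at most three consecutive rows, and by counting in exactly three. Different variables give different triples, by (a). Thus $B$ is a band.

In a path, the first shared pair gives two inner variables, and each later pair gives a new one. These $\ell$ variables occur only in the $\ell$ rows of the class. So the class is all of $B$, and every variable is inner. Hence $r_1$ and $r_\ell$ are short, and the other rows are full.
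\end{proof}

\begin{Lemma}\label{extend}
Suppose that every two-coloured class contains a fork, and fix the triangle of one fork in each. Let $U$ be a connected set of rows that is not plain and contains none of these triangles. If $s$ short rows lie outside $U$, then $\rho(B)\le\rho(U)\,\eta^s(\gamma\theta)^\nu$.
\end{Lemma}

\begin{proof}
List $U$ first, and allow a factor $\gamma$ for each of the at most $\nu$ other colours. A short row that starts a colour costs $\theta\le\gamma\eta$, and that colour has no plain initial segment. Any other short row costs at most $5/(3\ph^2)<\eta$. The $\nu$ triangles are disjoint. The last row of each costs at most $\theta$ if it is full, and at most $\ph^{-2}<\eta\theta$ if it is short.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clean}(ii)]
In the situation of Lemma \ref{classes}(c) there are two colours and two short rows. Start each colour with a short row where possible. Then
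$$\rho(B)\le\max\{\theta^2,\ \theta\gamma\cdot5/(3\ph^2)\}=\theta^2<\eta.$$
Otherwise apply Lemma \ref{extend} to a single short row $r$. This gives $\rho(B)\le\theta\eta^{s-1}\le\theta^s$. If $r$ has a neighbour, apply the lemma to these two rows, for which $\rho(U)\le\eta$. If $r$ has none, then $\nu\ge1$ and $\rho(B)\le\gamma\theta^2<\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clean}(i)]
Let $\chi$ be the number of colours. Let the variable $v$ occur in $d_v$ rows, and put $\sigma=\frac12\sum_v(d_v-3)^2$. Since $\sum d_v=3k$, the graph $\Gamma$ has
$$\sum_v\binom{d_v}2-2|E(X)|=3k+\sigma-2|E(X)|$$
edges. Its cyclomatic number is therefore
\begin{equation}\label{mu}
\mu=\chi+\sigma+\sum_r(2-\deg_Xr).
\end{equation}
Also, $\mu$ is the sum, over all rows that do not start a colour, of the number of earlier neighbours minus one. We show that $\rho(B)\le1$ unless $B$ is a band.

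\emph{Case 1: there is a fork.} By Lemma \ref{classes} there are at least $\max\{1,\chi-1\}$ disjoint fork triangles. So $\rho(B)\le\gamma^\chi\theta^{\max\{1,\chi-1\}}$, which is less than $1$ unless $\chi=2$.

Let $\chi=2$. We claim that $\mu\ge2$. Two forks have different triangles, because a triangle determines the support of its fork. If there is only one fork, the last sum in (\ref{mu}) is even and at least $-1$. This proves the claim. List a fork triangle first. Some other row then has two earlier neighbours, and
$$\rho(B)\le\gamma^2\theta\cdot\frac5{2\ph^2}=1.$$

\emph{Case 2: there is no fork, and $B$ is not a band.} Now $\chi=1$, and $X$ consists of cycles and of $\pi$ paths, isolated rows included. Thus $\mu=1+\sigma+2\pi$.

If $\mu\ge2$ and $\Gamma$ has an induced cycle of length at least $4$, list that cycle first. Then
\begin{equation}\label{hole}
\rho(B)\le\gamma\cdot\tfrac73\cdot\tfrac52\cdot\ph^{-4}<0.997.
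\end{equation}
Suppose that $\mu\ge4$ and $\Gamma$ is chordal. Reverse a perfect elimination order, so that the earlier neighbours of each row form a clique. Call a row \emph{heavy} if it has at least two earlier neighbours. A clique of size $t$ contains at least $t-2$ heavy rows, so the $i$-th heavy row has at most $i+1$ earlier neighbours. Hence there are four heavy rows, or there are three and one of them has at least three earlier neighbours. Therefore
$$\rho(B)\le\gamma\max\bigl\{(\tfrac52)^4\ph^{-8},\ (\tfrac52)^2\tfrac{12}5\ph^{-6}\bigr\}<0.98.$$
We may now assume that $\sigma+2\pi\le2$.

Take a cycle of $X$. Its length $\ell$ is at least $4$. Suppose that some variable lies in all its rows. Then $\sigma>0$, so $\pi=0$. Each of the $\ell$ other variables of the cycle lies in exactly two of its rows. A row that crosses two rows shares each of its variables with one of them. So each of these $\ell$ variables has $d_v=2$ or $d_v\ge4$. This gives $\sigma\ge(\ell+1)/2>2$, a contradiction.

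Hence every variable of the cycle enters at some step around it. The cycle thus covers at most $\ell$ variables, and is all of $B$. It follows that $X$ is a single path or a single cycle $r_1,\dots,r_k$.

If $X$ is a path, then all $d_v$ equal $3$. Let $v$ be the variable that lies in $r_1$ and $r_2$ but not in $r_3$. The third row containing $v$ does not share it with any row that it crosses, so this row is $r_k$. Symmetrically, $r_1$ contains a variable of $r_{k-1}\cap r_k$, which differs from $v$. Then $r_1$ crosses $r_k$, a contradiction.

So $X$ is a cycle. If $\sigma=0$, each variable lies in three consecutive rows, and $B$ is a band. Thus $\sigma\in\{1,2\}$, and $\Gamma$ consists of the $k$ edges $r_ir_{i+2}$ and $\sigma$ further edges. By (\ref{hole}) we may assume that $\Gamma$ is chordal, so each cycle of length $\ell$ has at least $\ell-3$ chords.

For odd $k$ this forces $k=5$, where no further edge is possible. For even $k$ we need $k-6$ chords and one edge joining the two cycles, so $k=6$. The further edges have the form $r_ir_{i+3}$, and two of them would create an induced $4$-cycle. Hence $\Gamma$ is two triangles joined by an edge. Each triangle has Gram determinant $16$ or $20$, so $(\det B)^2$ is $16^2-64$, $16\cdot20-64$ or $20^2-64$. The only square among these is $256<\ph^{12}$.

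\emph{Case 3: $B$ is a band.} Consecutive rows are orthogonal. Changing signs successively, we bring the rows to the form $v_i+v_{i+1}-v_{i+2}$. Orthogonality of the last and first rows gives $v_{i+k}=\varepsilon v_i$ with a single sign $\varepsilon$. So $e(B)$ is the exponent of the group $\Z[\ph]/(\ph^k-\varepsilon)$. For odd $k$ this group has order $L_k<\ph^k$. For $k=2j$, the element $\ph^k-\varepsilon$ is a unit times $L_j$ or $\sqrt5F_j$. Then $e(B)\le5F_j<\ph^{2j}$, since $j\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clean}(iii)]
If $k=3$, the third row is short and $|\det B|\le2$, as required. Let $k\ge4$. Call a row other than $a-b$ and $b-c$ \emph{touching} if it contains $a$, $b$ or $c$. There are at least two touching rows $u,u'$.

The projection of a touching row $r$ onto the plane of $a-b$ and $b-c$ has squared length at least $\frac23$. So $r$ is adjacent to one of these rows, and $h(r)\le\|r\|^2-\frac23$ when it is listed after both. In particular, the classes of $a-b$ and $b-c$ are one-coloured. By Lemma \ref{classes}(c), Lemma \ref{extend} therefore applies to $U=\{a-b,b-c,u,u'\}$.

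Gram determinants are integers. If a touching row is short, take it as $u'$. Then
$$\rho(B)\le\lfloor3\cdot\tfrac73\cdot\tfrac43\rfloor\ph^{-8}=9\ph^{-8}<4\ph^{-6}.$$
So assume that all touching rows are full. Then $\rho(U)\le\lfloor3\cdot\frac73\cdot\frac73\rfloor\ph^{-8}=16\ph^{-8}$. Put $\tau=1$ if there is a third short row, and $\tau=0$ otherwise. If $\nu\ge1$, we get $\rho(B)\le\beta\eta^\tau$. If $\nu=0$ and there is a third touching row, add it to $U$. It costs at most $7/(3\ph^2)<\gamma\theta$, and the same bound follows.

It remains to treat the case where $u,u'$ are the only touching rows. Let them have $\alpha,\alpha'\in\{1,2\}$ entries among $a,b,c$. Delete the variables $a,b,c$ and the rows $a-b$, $b-c$. Let $M$ and $M'$ result from also deleting $u'$ and $u$, respectively. Adding the columns $a$ and $c$ to the column $b$ and expanding gives
\begin{equation}\label{expand}
|\det B|\le\alpha|\det M'|+\alpha'|\det M|.
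\end{equation}
If $k=4$, then $|\det B|\le4$. Outside the excluded case this gives $\rho(B)\le9\ph^{-8}$.

Let $k\ge5$. If a proper square submatrix of $B$ is nonsingular, each of its pieces has a short row, because $B$ is indecomposable. So (ii) applies to all these pieces. If $\alpha=1$, then $M$ has order $k-3$ and at least $1+\tau$ short rows.

If $\alpha=2$, the remainder of $u$ is a single variable $y$. Deleting this row and $y$ from $M$ leaves a matrix of order $k-4$ with the same absolute determinant. The four variables $a,b,c,y$ occur in more than four rows of $B$, so some remaining row loses an entry. Thus this matrix has at least $1+\tau$ short rows, or it has a row with one entry, which contributes $\ph^{-2}<\theta^2$ to $\rho$.

In both cases $|\det M|\le\ph^{k-2-\alpha}\theta^{(1+\tau)/2}$, and similarly for $M'$. Now $\alpha\ph^{2-\alpha'}+\alpha'\ph^{2-\alpha}\le\ph^3$ for all $\alpha,\alpha'\in\{1,2\}$. So (\ref{expand}) gives $\rho(B)\le\theta^{1+\tau}\ph^{-2}$. This is $2\ph^{-4}<\beta$ for $\tau=0$, and $4\ph^{-6}$ for $\tau=1$.
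\end{proof}

\section{The upper bound}

By Lemma \ref{tosystem}(a), the next theorem completes the proof of Theorem \ref{main}. It also gives the lower bound in Theorem \ref{every}, since $12<\ph^6$.

\begin{Theorem}
If $A$ is a nonsingular sparse matrix of order $m$ and $Ap\in\Z^m$, then the denominator $N$ of $p$ is at most $12\ph^{m-5}$.
\end{Theorem}

\begin{proof}
Fix $p$, and choose such an $A$ with the fewest nonzero entries. Rows that share exactly two variables are then orthogonal, since otherwise their sum or difference could replace the longer one. Likewise, by basis exchange:
\begin{quote}
$(*)$ No nonzero short $\{0,\pm1\}$-vector that is integral at $p$ lies in the span of the full rows.
\end{quote}

Two configurations can keep $A$ from being clean. A \emph{twin} is a pair of full rows with the same support. Up to signs it is $g+z$, $g-z$, where $g$ is short, and so $2p_z\in\Z$. A \emph{tripod} is a triple of full rows with different supports within four variables. Its rows are orthogonal, so after changing signs they are
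$$w+a-b,\qquad w+b-c,\qquad w+c-a.$$
Their sum shows that $3p_w\in\Z$.

There is at most one twin. Indeed, two twins give different variables $z,z'$, because the rows of $A$ are independent. One of the forms $z$, $z'$, $z\pm z'$ is then integral at $p$, contrary to $(*)$. The same argument shows that there is at most one tripod. Consequently no other full row lies within $\{w,a,b,c\}$, and the twin and the tripod have no common row.

Let $\tau,\tau'\in\{0,1\}$ count the twins and the tripods, and put $\delta=2^\tau3^{\tau'}$. Replace the twin by the rows $z$, $g$, and the tripod by the rows $w$, $a-b$, $b-c$. The new matrix $A'$ is nonsingular, and $A'(\delta p)$ is integral. It is also clean. To see this, note that an unchanged row containing both variables of a new row shares exactly these two with the corresponding old row, and so is orthogonal to it. Two new rows with the same support are orthogonal because they are independent.

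For a piece $B$ of $A'$ of order $k$, put $\epsilon(B)=e(B)^2\ph^{-2k}$. By Proposition \ref{clean}, $\epsilon(B)\le\min\{1,\rho(B)\}$. By (\ref{pieces}),
$$Q:=N^2\ph^{-2m}\le\delta^2\prod_B\epsilon(B).$$
We must show that $Q\le144\ph^{-10}\approx1.1708$. The rows $z$ and $w$ are pieces of order one, each with $\epsilon=\ph^{-2}$.

If there is no tripod, then $Q\le(4\ph^{-2}\eta)^\tau<1.12$, using the piece that contains $g$. Suppose that there is a tripod. Then $Q\le9\ph^{-2}(4\ph^{-2})^\tau P$, where $P$ is the product of $\epsilon(B)$ over the pieces other than $z$ and $w$. It suffices to prove that
\begin{equation}\label{goal}
P\le16\ph^{-8}\ \text{ if }\tau=0,\qquad P\le4\ph^{-6}\ \text{ if }\tau=1.
\end{equation}

Suppose that $a-b$ or $b-c$ lies in a piece of order one. The other of these rows is short in its piece, and so is $g$ if present. Thus $P\le\ph^{-2}\theta^{1+\tau}$, and (\ref{goal}) holds.

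Otherwise both rows keep both entries in their pieces. As they share $b$, they lie in one piece $B$. Assume first that $B$ is not the case excluded in Proposition \ref{clean}(iii). If $\tau=0$, then $P\le\beta<16\ph^{-8}$. If $\tau=1$ and $g$ belongs to $B$, then $P\le4\ph^{-6}$. If $g$ belongs to another piece, then $P\le\beta\eta<4\ph^{-6}$.

In the excluded case, the tripod and the two full rows of $B$ are five rows of $A$ in five variables, with determinant $\pm3\cdot4$. So $12p$ is integral on these variables. Also $A'(12p)$ is integral. Applying (\ref{pieces}) to $12p$ and the remaining pieces, whose orders sum to $m-5$, we obtain $N\le12\ph^{m-5}$.
\end{proof}

\section{More rows than columns}

Here we need a bound that distinguishes short rows from full ones. Give a full row the \emph{weight} $\ph$ and a short row the weight $2/\ph$. Let $W(S)$ be the product of the weights of the rows in $S$.

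\begin{Lemma}\label{minors}
Let $M$ be a sparse $k\times(k+1)$ matrix in which any $j\ge1$ rows cover more than $j$ variables. Then every maximal minor of $M$ has absolute value at most $W(M)$.
\end{Lemma}

\begin{proof}
A \emph{cluster} is a set $Y$ of variables together with $|Y|-1$ rows supported in $Y$. Let $\kappa(Y)$ be the vector of signed maximal minors of these rows, and let $W(Y)$ be their weight. Call $Y$ \emph{good} if
$$|\kappa_v|\le W(Y),\qquad|\kappa_u|+|\kappa_v|\le\ph W(Y)\quad(u\ne v).$$
A single variable, with $\kappa=1$, is good. Partition the variables into as few good clusters as possible, and call the rows outside the clusters \emph{free}.

Suppose that $j$ free rows lie within clusters $Y_0,\dots,Y_j$. Their union is a cluster. Form the $j\times(j+1)$ matrix with entries $\langle r,\kappa(Y_l)\rangle/W(Y_l)$, and let $\Delta_i$ be its minor without column $i$. By Laplace expansion, the minor of the union at $v\in Y_i$ is
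\begin{equation}\label{laplace}
\pm\kappa_v(Y_i)\,\Delta_i\prod_{l\ne i}W(Y_l).
\end{equation}
Let $\omega$ be the weight of the $j$ rows. Then the union is good provided that $|\Delta_i|\le\omega$ and $|\Delta_i|+|\Delta_l|\le\ph\omega$ for $i\ne l$.

By hypothesis, no free row lies within one cluster. None lies within two: the minors would be at most $1,1$ for a short row and at most $\ph,1$ for a full row, and the union would be good. So each free row is full and meets three clusters, with normalized entries at most $1$ in absolute value. No two free rows lie within three clusters, since then $|\Delta_i|\le2$ and $\omega=\ph^2$. No three lie within four clusters, since then $|\Delta_i|\le3$ and $\omega=\ph^3$.

Apply (\ref{laplace}) to all the clusters and all $j$ free rows. It remains to prove that $|\Delta_i|\le\ph^j$. A determinant is linear in each entry, so $|\Delta_i|\le|\det Z|$ for some sparse matrix $Z$ with the same pattern. We may assume that $Z$ is nonsingular. By hypothesis, every nonempty set of full rows of $Z$ covers more columns than it has rows.

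While two rows of $Z$ share two columns and are not orthogonal, replace the longer one by their sum or difference, whichever is short. This preserves $|\det Z|$ and creates no full row. We end with a clean matrix in which every piece has a short row. Proposition \ref{clean}(ii) gives $|\det Z|\le\ph^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
Let $n<m\le2n$, and take $A$ from Lemma \ref{tosystem}(a). Then
$$W(A)\le\ph^n(2/\ph)^{m-n}=2^{m-n}\ph^{2n-m}.$$
For a piece $B$, let $W_B$ be the weight of the corresponding rows of $A$. If $B$ is not closed, append a column that contains just one of the outside entries. Lemma \ref{minors} gives $|\det B|\le W_B$. If $B$ is closed, expansion along a row and the same lemma give $|\det B|\le3W_B$.

Let $J$ be the number of distinct values of $|\det B|$ among the closed pieces. Taking their least common multiple in (\ref{pieces}), we get $N\le3^JW(A)$. Since $J!\le|\det A|\le3^m$, we have $J=O(n/\log n)$.

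For the lower bound, let $d=\min\{m-n,n-1\}$ and $c_0=1$. Put $c_i=2c_{i-1}$ for $1\le i\le d$, and $c_i=c_{i-1}+c_{i-2}$ for $d<i<n$. Finally, put
$$N=c_{n-1}+c_{n-2}+c_0=2^{d-1}F_{n-d+3}+1.$$
These $n$ relations satisfy the hypotheses of Lemma \ref{tovertex} at $\xi=c/N$, with $\sum m_v=n+d$. Moreover, $N\ge\frac12\,2^{m-n}\ph^{2n-m}$.

Now let $m\ge2n$. The doubling cycle with forms $2v_{i-1}-v_i$ for $1\le i<n$, together with $2v_{n-1}+v_0$, gives the denominator $2^n+1$ by Lemma \ref{tovertex}.

For the upper bound take $M$ and $\xi$ from Lemma \ref{tosystem}(b). Foregger \cite{For} proved that a fully indecomposable nonnegative integer matrix of order $j$ with entry sum $\Sigma$ has permanent at most $2^{\Sigma-2j}+1$. So a piece of $M$ of order $j$ either has $|\det|\le2^j$, or is closed and has $|\det|=2^j+1$.

All numbers $2^j+1$ in which $j$ is an odd multiple of $2^i$ are divisible by $2^{2^i}+1\ge3$. So, for each $i$, every such piece after the first contributes at most $2^j$ to the least common multiple. The denominator of $\xi$ is therefore less than
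$$2^n\prod_{i\ge0}\bigl(1+2^{-2^i}\bigr)=2^{n+1},$$
and $N<2^{n+2}$.
\end{proof}

\section{Conclusions}

The largest denominator of a vertex of $SATP_{LP}(n,n)$ is asymptotic to $12\ph^{n-5}$. The growth rate comes from the Fibonacci recurrence, and the constant comes from the single system (\ref{twelve}), which cannot usefully be repeated. Every large integer occurs as a denominator at a size $n$ that is optimal up to a factor $1+o(1)$.

Some questions remain. For $n\ge m$ and large $m\not\equiv0,4\pmod6$, we know $D(m,n)$ only up to an exponentially small relative error. For $m\ge2n$ we have not determined the leading constant. For $n<m<2n$ we do not know whether the factor $e^{O(n/\log n)}$ can be replaced by a constant.

\end{document}
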